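\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\OWA}{\mathrm{OWA}}

\begin{document}

\title{Tight exponential time bounds under SETH for bottleneck network problems with the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kasperski and Zieli\'nski proved that minimizing the average or the median bottleneck cost over $K$ scenarios is NP-hard for paths, spanning trees, cuts and assignments. We determine how much time these problems need in networks with $v$ nodes and no parallel arcs, assuming the Strong Exponential Time Hypothesis (SETH). For spanning trees, cuts and assignments, complete enumeration is essentially optimal. For paths it is not. Up to polynomial factors, the median is minimized in $(\log K)^{(1+o(1))v}$ time and the average in $(\log M)^{(1+o(1))v}$ time, where the costs are integers and $M$ is $K$ times the largest cost. Under SETH neither exponent can be lowered to $(1-\epsilon)v$. The average path problem thus takes $2^{\Theta(v\log\log v)}$ time for polynomially bounded data and $2^{\Theta(v\log v)}$ time for costs written in binary. The algorithm applies to every monotone submodular cost, and so to the Ordered Weighted Averaging (OWA) criterion with nonincreasing weights. For arbitrary OWA weights, enumeration of paths is essentially optimal under SETH, even for polynomially bounded data.
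\end{abstract}

\section{Introduction}

A \emph{bottleneck network problem} $\mathcal{BP}$ asks for a feasible set of arcs whose most expensive arc is as cheap as possible. The feasible sets are the $s$-$t$ paths in \textsc{Bottleneck Path}, the spanning trees in \textsc{Bottleneck Spanning Tree}, the $s$-$t$ cuts in \textsc{Bottleneck Cut}, and the perfect matchings of a bipartite graph in \textsc{Bottleneck Assignment}. If the costs are uncertain and $K$ scenarios are listed, a solution has $K$ bottleneck costs. They can be aggregated by Yager's \emph{Ordered Weighted Averaging} (OWA) operator~\cite{YA88}, which includes the average and the median.

This model was studied by Kasperski and Zieli\'nski~\cite{KZ13}. For $n$ arcs, they minimize any OWA criterion with $n^K$ feasibility tests, and the $k$th largest cost by solving $\binom{K}{k-1}$ minmax problems. They also show that, for unbounded $K$, the average and the median are strongly NP-hard in all four problems, by essentially one reduction. They suggest that the structure of a particular problem may allow finer results. Recently Friemel et al.~\cite{FHKS26} showed that the average assignment problem is W[SAT]-hard with parameter~$K$.

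When scenarios are numerous, the two algorithms of~\cite{KZ13} are slower than a complete enumeration of the solutions. In a network with $v$ nodes and no parallel arcs, enumeration inspects up to $2^{\Theta(v\log v)}$ paths. Dynamic programming over subsets of nodes does not apply, because the cost of completing a path depends on the arcs already used and not only on the nodes visited. We know of no earlier algorithm that is polynomial in $K$ and has a $2^{o(v\log v)}$ dependence on $v$, even for $0$-$1$ costs and $K$ polynomial in $v$.

The closest work concerns colored graphs and submodular costs. With $0$-$1$ costs, the average criterion counts the colors on a path when every arc carries a set of colors. Broersma et al.~\cite{BLWZ05} gave exact algorithms for one color per edge, whose worst-case time is exponential in the number of colors. Goel et al.~\cite{GKTW09} studied the polynomial time approximability of paths with monotone submodular costs. For a cheapest \emph{cycle} of an undirected graph, Fomin et al.~\cite{FGKLS22} obtained a $(1+\epsilon)$-approximation in $v^{O(\log(1/\epsilon))}$ time. The logarithm of the precision also governs our bounds, but it appears in the base and not in the exponent.

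In this paper we find out how far the hardness results of~\cite{KZ13} for exact solution can be strengthened, in terms of $v$. Our lower bounds assume the Strong Exponential Time Hypothesis (SETH). The main result is that an average path problem whose objective values have $L$ bits is solvable in $L^{(1+o(1))v}$ time and not in $L^{(1-\epsilon)v}$ time, up to polynomial factors, throughout the range $3\log v\le L\le v$. The same holds for the median with $L=\log K$. For the other three problems, and for paths with arbitrary weights, the exponent of complete enumeration cannot be reduced by a constant factor. We do not address the polynomial time approximability gap left open in~\cite{KZ13}.

\section{Problem formulation}

Let $G=(V,E)$ be a directed or undirected network with $v$ nodes and without loops or parallel arcs. We use the word arc in both cases. Paths are simple, $s\neq t$, and a feasible solution is assumed to exist. Scenario $\pmb{c}_j$, $j\in[K]=\{1,\dots,K\}$, gives arc $e$ a nonnegative integer cost $c_{ej}$. A scenario may be listed more than once. For $X\subseteq E$ let $F(X,\pmb{c}_j)=\max_{e\in X}c_{ej}$, with $F(\emptyset,\pmb{c}_j)=0$. These $K$ numbers form the \emph{cost vector} of $X$, and $F_{(j)}(X)$ denotes the $j$th largest of them. For nonnegative rational weights $w_1,\dots,w_K$ with sum~1, the problem \textsc{Min-Owa}~$\mathcal{BP}$ is to minimize
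$$\OWA(X)=\sum_{j\in[K]}w_jF_{(j)}(X)$$
over the feasible sets $X$. As in~\cite{KZ13}, the case of equal weights is called \textsc{Min-Average}, the case $w_k=1$ is called \textsc{Min-Quant}$(k)$, and \textsc{Min-Median} is \textsc{Min-Quant}$(\lfloor K/2\rfloor+1)$.

Let $q$ be the least common denominator of the weights, let $c_{\max}\geq 1$ be the largest cost, and put
$$M=q\,c_{\max}.$$
Then $q\cdot\OWA(X)$ is an integer between $0$ and $M$. For the average, $M=Kc_{\max}$. We write $\log$ for the binary logarithm, and $O^*(\cdot)$ hides factors polynomial in the input size.

A function $f:2^E\to\mathbb{R}_{\geq 0}$ is \emph{monotone submodular} if
$$f(A\cup\{e\})-f(A)\geq f(A'\cup\{e\})-f(A')\geq 0\quad\text{for all }A\subseteq A'\subseteq E\text{ and }e\in E.$$

We use SETH~\cite{IP01} in the following form, which is equivalent to the usual one by the sparsification lemma~\cite{IPZ01}. For every $\delta>0$ there are constants $\kappa$ and $\gamma$ such that no deterministic algorithm decides in $O(2^{(1-\delta)N})$ time the satisfiability of CNF formulas with $N$ variables and at most $\gamma N$ clauses, each with at most $\kappa$ literals.

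\section{Cases solvable faster than by enumeration}\label{secalg}

In this section we minimize a monotone submodular function $f$, given by a value oracle, over the $s$-$t$ paths. We assume that $G$ is directed, since an undirected edge can be replaced by two opposite arcs. The algorithm guesses the arcs of an optimal path a few at a time. It chooses where to guess so that a guess with many alternatives reveals a large part of the remaining cost. The place is supplied by the next lemma, which is the covering argument behind the one-dimensional Hardy--Littlewood maximal inequality.

\begin{lem}\label{lemgap}
Let $0=d_1\leq d_2\leq\dots\leq d_v=D$. There is $h\in[v-1]$ such that $d_j-d_i\geq (j-i)D/(2v)$ whenever $i\leq h<j$.
\end{lem}
\begin{proof}
Call an interval $[i,j]$ bad if $d_j-d_i<(j-i)D/(2v)$. If no $h$ works, the bad intervals cover $[1,v]$. In a minimal subcover, each unit interval $[h,h+1]$ lies in one or two members. Summing over the subcover gives
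$$D\leq\sum(d_j-d_i)<\frac{D}{2v}\sum(j-i)\leq D,$$
a contradiction.
\end{proof}

Fix an integer $L\geq 2$ and put $p=\lceil\log L\rceil$. A \emph{state} is a set $A\subseteq E$ that forms node-disjoint directed paths. Nodes not touched by $A$ count as trivial paths. Let $\overline{x}$ be the last node of the path of $A$ containing $x$, and let $t_A$ be the first node of the path of $A$ containing~$t$.

In state $A$, give arc $e$ the length $f(A\cup\{e\})-f(A)$. The arcs of $A$ have length zero. Let $Q_A$ be a shortest $s$-$t$ path and let $D_A$ be its length. Monotonicity and submodularity give the standard linear upper bound (see, e.g.,~\cite{IJB13})
\begin{equation}\label{equp}
f(Q_A)\leq f(A\cup Q_A)\leq f(A)+D_A.
\end{equation}
Let $d(x)$ be the minimum of $D_A$ and the distance from $s$ to $x$. Every path from $x$ to $x'$ has length at least $d(x')-d(x)$. Sort the nodes by nondecreasing $d$, with $s$ first and $t$ last, and let $\rho(x)\in[v]$ be the position of $x$. By Lemma~\ref{lemgap} we can find, in polynomial time, $h\in[v-1]$ such that
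\begin{equation}\label{eqgap}
d(x')-d(x)\geq\bigl(\rho(x')-\rho(x)\bigr)\frac{D_A}{2v}\quad\text{whenever }\rho(x)\leq h<\rho(x').
\end{equation}
Note that $d$, $\rho$ and $h$ depend on $A$.

A \emph{move} from $A$ is a sequence of nodes $(x_0,x_1,\dots,x_j)$, $1\leq j\leq p$, such that
$$\rho(x_0)\leq h,\qquad \rho(x_1),\dots,\rho(x_j)>h,\qquad\text{and }x_j=t_A\text{ if }j<p.$$
Its \emph{size} is $j$ and its \emph{width} is $\Delta=\max_i\rho(x_i)-\rho(x_0)$. The move adds to $A$ the pairs
$$(x_0,x_1),\ (\overline{x}_1,x_2),\ \dots,\ (\overline{x}_{j-1},x_j).$$
It \emph{fails} unless these are $j$ distinct arcs of $E\setminus A$ and the result is a state.

\begin{lem}\label{lemmove}
Let $P$ be an $s$-$t$ path and let $A\subseteq P$ with $D_A>0$. Some move, of width $\Delta$, leads from $A$ to a state $A'\subseteq P$ with
$$f(A')-f(A)\geq\frac{\Delta}{2pv}\,D_A.$$
\end{lem}
\begin{proof}
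Let $x_0$ be the last node of $P$ with position at most $h$. It exists and differs from $t$, because $\rho(s)=1$ and $\rho(t)=v$. By~(\ref{eqgap}), the arc of $P$ leaving $x_0$ has positive length, so it is not in $A$. Walk along $P$ from $x_0$, and let $x_1,\dots,x_j$ be the heads of the first $p$ arcs outside $A$, or of all such arcs if there are fewer than $p$. In the latter case $x_j=t_A$. Hence $(x_0,\dots,x_j)$ is a move, and it adds exactly these arcs of $P$.

Let $x_i$ have the largest position. By~(\ref{eqgap}), the part of $P$ from $x_0$ to $x_i$ has length at least $\Delta D_A/(2v)$. At most $p$ of its arcs are outside $A$, and all of them are added. So some added arc $e$ has length at least $\Delta D_A/(2pv)$, and $f(A')\geq f(A\cup\{e\})$ completes the proof.
\end{proof}

The algorithm starts from $A=\emptyset$ and explores, depth first, all sequences of moves of total size at most $v$ and total width at most $2pLv$. A failed move ends its sequence. The output is the best of the paths $Q_A$ over all visited states. Put
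$$T(L)=(C\,L\log^2L)^v,$$
where $C$ is a sufficiently large absolute constant. Thus $T(L)=L^{(1+o(1))v}$ as $L\to\infty$.

\begin{thm}\label{thmalg}
Let $f$ be monotone submodular, let $Z$ be its minimum over the $s$-$t$ paths, and let $L\geq 2$ be an integer. The algorithm returns an $s$-$t$ path $Q$ with $f(Q)\leq(1+2^{-L})Z$. It visits at most $2T(L)$ states, makes $O^*(T(L))$ steps and oracle calls, and uses polynomial space.
\end{thm}
\begin{proof}
Let $P$ be an optimal path. If $Z=0$, then $f(\emptyset)=D_\emptyset=0$, and $Q_\emptyset$ is optimal by~(\ref{equp}). Let $Z>0$ and define $\Psi(A)=(1+2^{-L})Z-f(A)$. For $A\subseteq P$ we have
$$2^{-L}Z\leq\Psi(A)\leq(1+2^{-L})Z.$$
Suppose that the output costs more than $(1+2^{-L})Z$. By~(\ref{equp}), $D_A>\Psi(A)$ in every visited state. Start from $\emptyset$ and follow the moves given by Lemma~\ref{lemmove}. Such a move from a visited state $A\subseteq P$ leads to $A'\subseteq P$ with
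$$\Psi(A')\leq\Bigl(1-\frac{\Delta}{2pv}\Bigr)\Psi(A)\leq \exp\Bigl(-\frac{\Delta}{2pv}\Bigr)\Psi(A).$$
The total width of the moves so far, including this one, is therefore at most $2pv\ln(1+2^L)\leq 2pLv$. Their total size is $|A'|\leq v$. So $A'$ is also visited. This produces an infinite strictly increasing chain of subsets of $P$, which is impossible.

We now count the explored sequences. Put $R=2p(p+1)L$ and $y=1/(3R^{1+1/p})$. Give a move of size $j$ and width $\Delta$ the \emph{mass} $y^j\exp(-\Delta/(2pL))$. The offsets
$$h+1-\rho(x_0),\quad \rho(x_1)-h,\quad\dots,\quad\rho(x_j)-h$$
are integers between $1$ and $\Delta$. A move of size $p$ is determined by its $p+1$ offsets. A move of size $j<p$ is determined by its first $j$ offsets, since $x_j=t_A$. In both cases $\Delta/(2pL)$ is at least the sum of the determining offsets divided by $R$. As $\sum_{i\geq 1}\exp(-i/R)\leq R$, the moves from any one state, including those that fail, have total mass at most
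$$y^pR^{p+1}+\sum_{j=1}^{p-1}(yR)^j\leq\sum_{j=1}^{p}3^{-j}<\frac12.$$
Let the mass of a sequence be the product of the masses of its moves. The sequences of $i$ moves have total mass at most $2^{-i}$, so all sequences have total mass at most~2. Each explored sequence has mass at least $y^v\exp(-v)$. Hence at most $2(9R^{1+1/p})^v$ sequences are explored. This is at most $2T(L)$, because $R^{1/p}\leq 8$ and $R\leq 16L\log^2L$.

For fixed $j$ and $x_0$, the width bound confines each of $x_1,\dots,x_j$ to an interval of positions. The permitted moves can thus be listed in polynomial time per state and per move. The depth of the search is at most $v$, which gives the space bound.
\end{proof}

If $f$ takes integer values and $Z<2^L$, the returned path is optimal. We apply this to two classes of weights.

\begin{cor}\label{coravg}
\textsc{Min-Owa Bottleneck Path} with nonincreasing weights is solvable in $O^*(T(\lceil\log M\rceil+2))$ time. This includes \textsc{Min-Average Bottleneck Path}.
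\end{cor}
\begin{proof}
Let $J_\tau(X)=\{j: F(X,\pmb{c}_j)>\tau\}$ and $W(i)=q(w_1+\dots+w_i)$. Then
$$q\cdot\OWA(X)=\sum_{\tau=0}^{c_{\max}-1}W(|J_\tau(X)|).$$
Since $J_\tau(X)=\bigcup_{e\in X}J_\tau(\{e\})$, the function $|J_\tau(X)|$ is monotone submodular. Composition with the nondecreasing concave function $W$ preserves this property, and so does summation. Thus $f=q\cdot\OWA$ is monotone submodular, with integer values at most $M$. It is evaluated in polynomial time by sorting, and Theorem~\ref{thmalg} applies.
\end{proof}

\begin{cor}\label{corquant}
\textsc{Min-Quant}$(k)$ \textsc{Bottleneck Path} is solvable in $O^*(T(\lceil\log k\rceil+2))$ time. In particular, \textsc{Min-Median Bottleneck Path} is solvable in $O^*(T(\lceil\log K\rceil+2))$ time.
\end{cor}
\begin{proof}
We have $F_{(k)}(X)\leq\tau$ if and only if $|J_\tau(X)|\leq k-1$. Run the algorithm with $f(X)=|J_\tau(X)|$ and $L=\lceil\log k\rceil+2$ for every cost $\tau$ in the input, and keep the best path. When $\tau$ is the optimal value, the minimum of $f$ is at most $k-1<2^L$, so this run returns an optimal path.
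\end{proof}

\section{Hard cases}\label{sechard}

We first describe how scenarios encode a formula. We then construct networks on which the bounds of Section~\ref{secalg} are attained, and finally turn to the other three problems.

Let $\varphi$ be a formula with $N$ variables and $m\leq\gamma N$ clauses of at most $\kappa$ literals. Its variables will be divided among \emph{slots}. Each slot has at most $\beta$ \emph{options}. An option $\sigma$ has a \emph{label}, which is a truth assignment to the variables of its slot, and a set $B_\sigma\subseteq E$ of \emph{blocked} arcs. A solution $X$ \emph{respects} $\sigma$ if $X\cap B_\sigma=\emptyset$.

Take a clause, and choose one option in every slot that holds a variable of this clause. If the chosen labels satisfy the clause, create a \emph{clause scenario} with cost~1 on the arcs blocked by at least one chosen option, and cost~0 elsewhere. Doing this for all clauses and choices gives $H\leq m\beta^\kappa$ scenarios. We call a scenario \emph{free} for $X$ if the bottleneck cost of $X$ under it is zero.

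\begin{lem}\label{lemsat}
Let $X$ respect at most one option in each slot. Then every clause has at most one scenario that is free for $X$. If every clause has one, then $\varphi$ is satisfiable. Conversely, every clause has one if $X$ respects an option in each slot and the labels of these options satisfy~$\varphi$.
\end{lem}
\begin{proof}
A clause scenario is free exactly when $X$ respects all options that define it. So a clause has a free scenario if and only if $X$ respects an option in each of its slots and their labels satisfy it, and this scenario is then unique. The labels of all respected options form a consistent partial assignment.
\end{proof}

We pass from the average to the median by the padding used in~\cite{KZ13}. Suppose that there are $K_0$ scenarios with $0$-$1$ costs and that $0\leq\ell\leq K_0$. Add $\ell$ scenarios with all costs~0 and $K_0-\ell$ scenarios with all costs~1. A nonempty solution now has median~0 if and only if its original $K_0$ costs sum to at most~$\ell$.

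A hard network for paths must have many long paths, each with a wide choice at almost every node. Such a network also has shortcuts, and the scenarios must make all of them unprofitable. Fix integers $r\geq 2$ and $b\geq 2$. A \emph{block} consists of nodes $z_0,\dots,z_b$ and of \emph{pools} $U_1,\dots,U_r$ with $b$ nodes each. It contains all arcs
$$\text{from }\{z_0,\dots,z_{b-1}\}\text{ to }U_1,\qquad\text{from }U_l\text{ to }U_{l+1}\ (l<r),\qquad\text{from }U_r\text{ to }\{z_1,\dots,z_b\}.$$
The network is a chain of $g$ blocks, in which $z_b$ of each block is $z_0$ of the next. The first $z_0$ is $s$ and the last $z_b$ is $t$. Everything below also holds if the directions are ignored.

Each block has $b$ slots. The options of its $i$th slot are the $\beta=b^r$ paths
$$\sigma=(z_{i-1},u_1,\dots,u_r,z_i),\qquad u_l\in U_l.$$
The set $B_\sigma$ consists of those arcs of the block that are not on $\sigma$ and that are incident with some $u_l$, or join $z_{i-1}$ to $U_1$, or join $U_r$ to $z_i$. An $s$-$t$ path is \emph{regular} if it respects exactly one option in every slot of every block.

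\begin{lem}\label{lemblock}
Let $X$ be an $s$-$t$ path, fix a block, and let $n_i$ be the number of options of its $i$th slot that $X$ respects. Either $n_1=\dots=n_b=1$, or the first $n_i$ different from~$1$ equals~$0$. Moreover, if one option is chosen in every slot of every block and no pool node is used twice, then the chosen options form a regular path that respects them.
\end{lem}
\begin{proof}
The part of $X$ in the block is a path from $z_0$ to $z_b$. Let $i\leq b$, and suppose that this part begins with respected options $\sigma_1,\dots,\sigma_{i-1}$ of the first $i-1$ slots. It is then at $z_{i-1}$, and its next arc goes to $U_1$. Indeed, $z_0$ has no other neighbors in the block, and for $i>1$ the option $\sigma_{i-1}$ blocks all arcs between $U_r$ and $z_{i-1}$ except the one just used. If $X$ respects an option $\sigma$ of the $i$th slot, this next arc must be the first arc of $\sigma$. At each pool node of $\sigma$, the only unblocked continuation is the next arc of $\sigma$. So $X$ follows $\sigma$ up to $z_i$. Hence $n_i\leq 1$, and if $n_i=1$ the induction continues.

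In the second statement, the chosen options form a simple $s$-$t$ path. In each block this path has two arcs at every pool node, one arc from each $z_{i-1}$ to $U_1$, and one arc from $U_r$ to each $z_i$. It therefore respects all chosen options, and it is regular by the first statement.
\end{proof}

Call an integer function $L(v)$ \emph{admissible} if it is computable in time polynomial in $v$ and, for all large $v$,
$$3\log v\leq L(v)\leq v\qquad\text{and}\qquad L(v+1)\leq 2L(v).$$
Examples are $\lceil 3\log v\rceil$, $\lceil\sqrt v\,\rceil$ and $v$.

\begin{thm}\label{thmpath}
Assume SETH. Let $L=L(v)$ be admissible and let $0<\epsilon<1$. There is a constant $\alpha$, depending only on $\epsilon$, such that none of the following problems is solvable in $O^*(L^{(1-\epsilon)v})$ time, either in directed or in undirected networks:
\begin{enumerate}
\item[(a)] \textsc{Min-Average Bottleneck Path} with $K\leq v^\alpha$ and $M<2^L$;
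\item[(b)] \textsc{Min-Average Bottleneck Path} with $0$-$1$ costs and $K<2^L$;
\item[(c)] deciding whether \textsc{Min-Median Bottleneck Path} with $0$-$1$ costs and $K<2^L$ has optimal value~$0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $r=\lceil 1/\epsilon\rceil$, and take $\kappa$ and $\gamma$ from SETH for $\delta=\epsilon^2/2$. For large $v$, let $b$ be the largest power of two not exceeding $L/\log^2L$, and let $g=\lfloor(v-1)/((r+1)b)\rfloor$. The chain of $g$ blocks has at most $v$ nodes, and we add isolated nodes to get exactly $v$. Every slot will hold $r\log b$ variables. The total capacity is
$$g\,b\,r\log b=\Bigl(\frac{r}{r+1}-o(1)\Bigr)v\log L.$$
Given $\varphi$, choose the least $v$ whose capacity is at least $N$, and fill the slots up with dummy variables. The capacity for $v-1$ is below $N$, and $L(v)\leq 2L(v-1)$. Consequently
\begin{equation}\label{eqsize}
N\leq v\log L\leq(1+\epsilon+o(1))N\qquad\text{and}\qquad v=o(N).
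\end{equation}

\emph{Labels.} A \emph{labeling} gives each pool node a string of $\log b$ bits, so that in every pool the strings are nondecreasing in a fixed order of the nodes. The label of an option is the concatenation of the strings of its $r$ pool nodes. A pool has $\binom{2b-1}{b}\leq 4^b$ labelings, so there are at most $4^v$ labelings in all. We build one instance for each of them, skipping those in which some clause has no scenario. (Guessing multiplicities in order to make a choice injective is a device from~\cite{CFG17}.)

A truth assignment requires $b$ strings from each pool, one for every slot of its block. Sorting these strings gives a labeling in which they can be taken from distinct nodes. By Lemmas~\ref{lemsat} and~\ref{lemblock},
\begin{equation}\label{eqequiv}
\begin{array}{c}
\varphi\text{ is satisfiable if and only if, for some labeling,}\\
\text{some regular path has }m\text{ free clause scenarios.}
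\end{array}
\end{equation}

\emph{Excluding shortcuts.} For every option $\sigma$ of the $i$th slot of a block, add a \emph{guard scenario} with cost
$$\omega_i=(H+1)(\beta+1)^{b-i}$$
on $B_\sigma$ and cost~0 elsewhere. Put $\omega=\omega_1+\dots+\omega_b$ and $S=H+g\beta\omega$. The bottleneck costs of a path sum to $S$ minus its \emph{saving}. The saving consists of the number of free clause scenarios and of a term $\sum_i n_i\omega_i$ for each block.

A block with $n_1=\dots=n_b=1$ contributes $\omega$. In any other block, Lemma~\ref{lemblock} gives an index $i$ with $n_1=\dots=n_{i-1}=1$ and $n_i=0$. Such a block contributes at most
$$\sum_{j<i}\omega_j+\beta\sum_{j>i}\omega_j=\sum_{j<i}\omega_j+\omega_i-(H+1)\leq\omega-(H+1).$$
A path that is not regular thus saves less than $g\omega$. A regular path saves $g\omega$ plus its number of free clause scenarios, which is at most $m$. By~(\ref{eqequiv}), $\varphi$ is satisfiable if and only if one of the instances has a path whose costs sum to at most $\ell=S-g\omega-m$.

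\emph{Size of the data.} We have $m\leq\gamma v\log v$ and $K\leq m\beta^\kappa+v\beta$, so $K\leq v^\alpha$ for a suitable $\alpha$. Further, $c_{\max}\leq(H+1)(\beta+1)^b$ and $S\leq g(H+1)(\beta+1)^b$. Since $b\log b=o(L)$ and $L\geq 3\log v$, both $Kc_{\max}$ and $2S$ are at most
$$v^{2+o(1)}\,2^{O(b\log b)}\leq 2^{(2/3+o(1))L}<2^L$$
for large $v$. So the instances are of type~(a). To get type~(b), replace each guard scenario of cost $\omega_i$ by $\omega_i$ copies of cost~1. This preserves all cost sums and gives $S$ scenarios. Padding with the threshold $\ell$ then gives instances of type~(c), with $2S$ scenarios.

\emph{Running time.} Every instance is built in $2^{O(L)}\le 2^{O(v)}$ time. By~(\ref{eqsize}), an algorithm as in the theorem would decide $\varphi$ in time
$$2^{O(v)}L^{(1-\epsilon)v}\leq 2^{(1-\epsilon^2+o(1))N},$$
contrary to the choice of $\kappa$ and $\gamma$.
\end{proof}

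Taking $L=\lceil 3\log v\rceil$ and $L=v$ shows that the size of the costs changes the complexity of the average criterion.

\begin{cor}\label{corsep}
If $K$ and $c_{\max}$ are bounded by a fixed polynomial in $v$, then \textsc{Min-Average Bottleneck Path} is solvable in $(\log v)^{(1+o(1))v}$ time. Under SETH, for every $\epsilon>0$, it is not solvable in $O^*((\log v)^{(1-\epsilon)v})$ time, even with $0$-$1$ costs and $K\leq 2v^3$. With polynomially many scenarios and $v$-bit costs, it is not solvable in $O^*(v^{(1-\epsilon)v})$ time under SETH.
\end{cor}

The same growth rate appears, without any hypothesis, as the answer to an extremal question.

\begin{thm}\label{thmcount}
If $L\geq 2$ is an integer and $M\leq 2^L$, the optimal solutions of an instance of \textsc{Min-Average Bottleneck Path} have at most $2T(L)$ distinct cost vectors. For every admissible $L$, every $0<\epsilon<1$ and all large $v$, some instance with $M\leq 2^L$ has at least $L^{(1-\epsilon)v}$ of them.
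\end{thm}
\begin{proof}
Let $f=K\cdot\OWA$, let $P$ be an optimal path, and put $Z=f(P)$. Follow the moves of Lemma~\ref{lemmove} from $\emptyset$ until $f(A)=Z$. Before each move, (\ref{equp}) gives $D_A\geq Z-f(A)\geq 1$. So a move of width $\Delta$ multiplies $Z-f(A)$ by at most $\exp(-\Delta/(2pv))$. The moves other than the last have total width at most $2pLv\ln 2$, and the last has width less than $v$. The sum is at most $2pLv$, so the algorithm visits the final state $A$. Since $A\subseteq P$ and $f(A)=f(P)$, the sets $A$ and $P$ have the same cost vector. The upper bound now follows from Theorem~\ref{thmalg}.

For the lower bound, use the construction of Theorem~\ref{thmpath}(a) with no clauses. Its optimal paths are the regular ones. Lemma~\ref{lemblock} provides $(b!)^{rg}=L^{(r/(r+1)-o(1))v}$ of them, and $r/(r+1)>1-\epsilon$. They respect different sets of options, so their cost vectors differ.
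\end{proof}

The restriction on the weights in Corollary~\ref{coravg} cannot be dropped.

\begin{thm}\label{thmowa}
Assume SETH. For every $0<\epsilon<1$ there is $\alpha$ such that \textsc{Min-Owa Bottleneck Path} with arbitrary weights and $K,M\leq v^\alpha$ is not solvable in $O^*(v^{(1-\epsilon)v})$ time.
\end{thm}
\begin{proof}
Use the networks, labelings and scenarios of Theorem~\ref{thmpath}(a) for $L=v$, with every $\omega_i$ replaced by~1. Divide the scenarios into $q=gb+m$ groups: the guard scenarios of each slot, and the scenarios of each clause. For $a\in[q]$, add $a$ to all arc costs in the scenarios of the $a$th group. The costs of a path in this group now lie in $\{a,a+1\}$. Its cost vector can therefore be sorted by listing the groups in the order $q,\dots,1$ and sorting within each group. Put weight $1/q$ on the last position of every group, and weight~0 on the other positions.

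Then $q\cdot\OWA(X)-q(q+1)/2$ is the number of groups that had no free scenario for $X$ before the costs were shifted. By Lemmas~\ref{lemsat} and~\ref{lemblock}, this number is zero if and only if $X$ is regular and had $m$ free clause scenarios. Both $K$ and $M\leq q(q+1)$ are polynomial in $v$. We conclude by~(\ref{eqequiv}) and the same estimate of the running time.
\end{proof}

For any weights, enumeration takes $O^*(v^v)$ time for spanning trees, $O^*(v^{v/2})$ time for assignments and $O^*(2^v)$ time for cuts. In contrast to paths, small data do not help here.

\begin{thm}\label{thmother}
Assume SETH. For every $0<\epsilon<1$ there is $\alpha$ such that neither \textsc{Min-Average}~$\mathcal{BP}$ nor \textsc{Min-Median}~$\mathcal{BP}$, with $0$-$1$ costs and $K\leq v^\alpha$, is solvable in time $O^*(v^{(1-\epsilon)v})$ for \textsc{Bottleneck Spanning Tree}, $O^*(v^{(1-\epsilon)v/2})$ for \textsc{Bottleneck Assignment}, or $O^*(2^{(1-\epsilon)v})$ for \textsc{Bottleneck Cut}.
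\end{thm}
\begin{proof}
Take $\kappa$ and $\gamma$ for $\delta=\epsilon/2$. In all three constructions a slot is a node, its options are its incident arcs, and an option blocks the other arcs at this node. Every feasible solution will contain an arc at each slot, so it respects at most one option there. We use only clause scenarios. Let $b$ be the largest power of two not exceeding $N/\log^2N$, and let $a=\lceil N/\log b\rceil$.

For spanning trees, take a path of $b$ hubs, which carry the $b$ strings of $\log b$ bits. Join each of $a$ slot nodes to all hubs, and label an option by the string of its hub. Any choice of one option per slot, together with the path of hubs, is a spanning tree that respects these options. Here $v=a+b$ and $v\log v=(1+o(1))N$.

For assignments, take the complete bipartite graph with $a$ slot nodes and $a$ hubs. Try all nondecreasing ways of giving the hubs strings of $\log b$ bits, and label the options as before. There are at most $2^{a+b}=2^{o(N)}$ ways. Every truth assignment is represented, in one of them, by a perfect matching that respects its own arcs. Here $v=2a$ and $(v/2)\log v=(1+o(1))N$.

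For cuts, take one slot node $u$ for each variable, with an arc $(s,u)$ labeled false and an arc $(u,t)$ labeled true. Any choice of one option per slot is a cut that respects these options. Here $v=N+2$.

By Lemma~\ref{lemsat}, $\varphi$ is satisfiable if and only if some instance has a solution whose costs sum to at most $H-m$. Instances with $H<m$ are skipped, and the others are padded to handle the median. The number $H\leq mv^\kappa$ is polynomial in $v$. Each of the stated running times would thus decide $\varphi$ in $2^{(1-\epsilon+o(1))N}$ time.
\end{proof}

\section{Approximation algorithm}

Large costs make the average path problem harder only if the answer is needed to high precision. Theorems~\ref{thmalg} and~\ref{thmpath} give the price of $L$ correct bits.

\begin{cor}\label{corappr}
For every integer $L\geq 2$, \textsc{Min-Owa Bottleneck Path} with nonincreasing weights is approximable within $1+2^{-L}$ in $O^*(T(L))$ time, whatever the value of $M$. Under SETH, for admissible $L$ and $0<\epsilon<1$, this ratio cannot be reached in $O^*(L^{(1-\epsilon)v})$ time, even for the average with polynomially many scenarios.
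\end{cor}
\begin{proof}
Apply Theorem~\ref{thmalg} to the function in the proof of Corollary~\ref{coravg}. On the instances of Theorem~\ref{thmpath}(a), $K\cdot\OWA$ takes integer values below $2^L$, so a $(1+2^{-L})$-approximate path is optimal.
\end{proof}

In particular, every fixed ratio above~1 is reached in $O^*(2^{O(v)})$ time. The median allows no such trade-off under SETH, because an algorithm with any finite ratio decides problem~(c) of Theorem~\ref{thmpath}.

\section{Summary}

Table~\ref{tabsum} collects the bounds. In each row the algorithm and the conditional lower bound agree up to a factor $1+o(1)$ in the exponent. Among the four problems that~\cite{KZ13} treats alike, only \textsc{Bottleneck Path} admits, under SETH, an essential improvement over enumeration for the average and the median.

\begin{table}[ht]
\centering\small
\caption{Running times, up to polynomial factors, in networks with $v$ nodes and no parallel arcs. The terms $o(1)$ tend to zero as $M$, $k$ or $K$ grows, and $\epsilon>0$ is arbitrary.}\label{tabsum}
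\medskip
\begin{tabular}{ll|l|l}
\hline
Problem & Criterion & Algorithm & Excluded under SETH\\ \hline
\textsc{Path} & average, nonincreasing weights & $(\log M)^{(1+o(1))v}$ & $(\log M)^{(1-\epsilon)v}$\\
 & $k$th largest cost & $(\log k)^{(1+o(1))v}$ & $(\log k)^{(1-\epsilon)v}$\\
 & median & $(\log K)^{(1+o(1))v}$ & $(\log K)^{(1-\epsilon)v}$\\
 & arbitrary weights & $v^{v}$ & $v^{(1-\epsilon)v}$\\ \hline
\textsc{Spanning Tree} & average, median, arbitrary & $v^{v}$ & $v^{(1-\epsilon)v}$\\
\textsc{Assignment} & average, median, arbitrary & $v^{v/2}$ & $v^{(1-\epsilon)v/2}$\\
\textsc{Cut} & average, median, arbitrary & $2^{v}$ & $2^{(1-\epsilon)v}$\\ \hline
\end{tabular}
\end{table}

Two questions about paths remain open. For nondecreasing weights and polynomially bounded data, the lower bound for the average applies, but we have no algorithm that beats enumeration. We also do not know whether the running time in Corollary~\ref{corappr} is optimal when $L=o(\log v)$.

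\end{document}
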